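# An Inverse Theorem for Support Graphs under Regular Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A support graph is the subtraction-free system of tabled equations on which the graphical EM algorithm runs. We study acyclic support graphs for distributions on words of length $n$, with binary bodies and one atom for each position and letter. Imposing a constraint given by an $m$-state deterministic automaton multiplies the table size by at most $m$ for an HMM, $m^2$ for a PCFG, and $m^{2f}$ for a multiple context-free grammar of fan-out $f$.

We prove a converse with the same exponents. Suppose that under every such constraint a distribution has some support graph with $\mathrm{poly}(n)\,m^c$ table atoms. The graph may be designed separately for each constraint. If $c<2$, $c<3$ or $c<2f+1$, then the distribution is within a factor $1\pm\varepsilon$, at every word, of an HMM, a PCFG or a probabilistic grammar of fan-out $f$, respectively. This model has size $\mathrm{poly}(n/\varepsilon)$ and may depend on $n$. For languages, where probabilities are ignored, no approximation is needed. In both settings the best exponent $c\ge1$, if finite, is an integer, and every positive integer occurs.

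## 1. Introduction

Tabling makes statistical inference affordable by computing each shared subgoal once. Sato and Kameya (2001) turned this observation into a general learning method. A tabled search compiles the explanations of an observation into a *support graph*, and their graphical EM algorithm updates the parameters in time linear in that graph. For hidden Markov models (HMMs) and probabilistic context-free grammars (PCFGs), the method matches the specialized algorithms.

Their larger aim was to go beyond stochastic grammars. One advantage they claimed for programs is the ease of placing constraints on generated strings, and their example is a counting condition modulo three. This raises a question that their complexity analysis leaves open: *which distributions keep small support graphs when such constraints are added?*

Grammars give one answer. To impose a finite automaton on a grammar, one annotates every table atom with the automaton states at the ends of the substrings it covers (Bar-Hillel, Perles, & Shamir, 1961). This works for all multiple context-free grammars (MCFGs), in which a nonterminal covers at most $f$ substrings (Seki, Matsumura, Fujii, & Kasami, 1991). The number $f$ is the *fan-out*.

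A logic program has far more freedom. Its table atoms may cover arbitrary sets of positions, and it may inspect the constraint before deciding how to split the problem. We show that this freedom does not improve the exponent of $m$.

Call a point between two adjacent positions a *boundary* of a table atom if the atom covers exactly one of them. Our main result, Theorem 4.2, concerns the graphs defined in Section 2.1 and says the following.

> If every $m$-state constraint on a distribution $p$ over $\Sigma^n$ can be handled with $s\,m^c$ table atoms, where $c\ge1$, then $p$ is computed within a factor $1-\varepsilon$ by a graph whose table atoms have at most $\lfloor c\rfloor$ boundaries each. For fixed $c$, its size is polynomial in $s$, $n$, $|\Sigma|$ and $1/\varepsilon$.

The difficulty is that the given graphs never mention automaton states. They are also chosen after the automaton, so they can exploit its accidental coincidences. We therefore cannot simply charge a factor $m$ to each boundary. Indeed, the given graphs may have many boundaries, and we have to build a new one.

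The contributions are

- a structure theorem for the sets of words that can share a table atom under a suitably chosen random constraint,
- a polynomial-size transformation that turns this structure into a graph with few boundaries, and
- the resulting characterizations of polynomial-size, length-dependent HMMs, PCFGs and MCFGs by table size, exact for languages and up to $1\pm\varepsilon$ for probabilities.

Section 2 gives definitions and recalls the classical direction. Section 3 analyzes random constraints, and Section 4 proves the main theorem. Section 5 derives the complexity classification. Related work and limitations are discussed in Section 6.

## 2. Preliminaries

Let $n\ge2$, $|\Sigma|\ge2$ and $N=n|\Sigma|$. We write $[n]=\{1,\dots,n\}$ and $(x,y]=\{x+1,\dots,y\}$. A *string on* $B\subseteq[n]$ assigns a letter to each position of $B$. A *word* is a string on $[n]$. The symbol $\triangle$ denotes symmetric difference.

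### 2.1 Support Graphs over Words

A *support graph* has two kinds of nodes. Each node $\tau$ has a *scope* $I(\tau)\subseteq[n]$ and an *inside function* $\beta_\tau$, defined on the strings on that scope.

- A *letter atom* $e_{i,\sigma}$ has scope $\{i\}$. Its inside function is 1 at the letter $\sigma$ and 0 elsewhere.
- A *table atom* $\tau$ has an equation
$$\beta_\tau=\sum_r a_r\,\beta_{\tau'_r}\,\beta_{\tau''_r},\qquad a_r>0, \tag{1}$$
where in each term the two scopes are nonempty and partition $I(\tau)$. The sum may be empty.

The graph *computes* the inside function of a designated top atom of scope $[n]$. Its *table size* is the number of table atoms.

Longer bodies must be binarized, and the extra atoms are counted. Terms with fewer than two nodes and atoms of empty scope can be removed by substitution without adding atoms, so we use them freely in constructions. After equal terms are collected, the number of terms is at most cubic in the number of nodes.

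These are the inside-probability equations of Sato and Kameya in the following situation. A program generates a hidden word with probability $p(w)$. It reports the letter $\sigma$ at position $i$ through an atom `msw(out(`$i,\sigma$`),once,`$o_i$`)`, where $o_i$ is the observed signal. If this atom has its own parameter $e_{i,\sigma}$, the observation has probability
$$\sum_w p(w)\prod_i e_{i,w_i}.$$
Once the other parameters are fixed, the inside equations compute this polynomial without cancellation. All monomials of a useful table atom therefore involve the same positions, which form its scope.

A *proof tree* is obtained from the top atom by repeatedly choosing one term of (1). Its leaves spell a word, and its weight is the product of its coefficients. The value computed at $w$ is the total weight of the proof trees of $w$.

For $I\subseteq[n]$, the *$I$-crossing* of two strings $w,w'$ on the same interval takes its letters from $w$ on $I$ and from $w'$ elsewhere. The $I$-crossings of a set of strings are those of all ordered pairs, including $w=w'$. Let $W_\tau$ be the set of words with a proof tree containing $\tau$. Exchanging subtrees shows that
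$$W_\tau\text{ is closed under }I(\tau)\text{-crossing.} \tag{2}$$

For $\alpha\in[0,1]$, a graph computing $F$ *$\alpha$-represents* $p$ if $\alpha p\le F\le p$ and $F$ has the same support as $p$. The case $\alpha=1$ is exact computation. Since $F$ can be scaled down, the case $\alpha=0$ asks only for the correct language.

### 2.2 Regular Constraints and Grammars

A *constraint* is a deterministic finite automaton $M$. We write $1_M$ for the indicator of its language.

A *boundary* of $I\subseteq[n]$ is an index $i$ with $1\le i<n$ such that exactly one of $i,i+1$ is in $I$. The *width* of a graph is the largest number of boundaries of the scope of a table atom. The next two propositions are standard.

**Proposition 2.1** *If $F$ is computed by a graph of width $k$ and table size $S$, then for every $m$-state constraint $M$, the function $F1_M$ is computed with table size at most $Sm^k$.*

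(Proof) Annotate each table atom with a state at each boundary. The annotated atom keeps the strings that take $M$ from the left state to the right state on every maximal interval of the scope. At the two ends of the word we use the initial state and the acceptance condition.

By determinism, each such string has exactly one consistent choice of states at the cuts inside a term of (1). Thus the term splits into a sum of annotated terms. For a letter atom the consistency condition is a constant, 0 or 1. Q.E.D.

Our grammars have lexical rules $A\to\sigma$ and binary rules. In an MCFG of fan-out $f$, a nonterminal derives a tuple of at most $f$ nonempty strings. A binary rule concatenates the components of its two children, using each exactly once. Fan-out 1 gives a PCFG. By an HMM we mean a probabilistic right-linear grammar.

**Proposition 2.2** *Let $F\ne0$ be computed with table size $S$ and width at most $2f$. Then $F/\sum_wF(w)$ is the distribution of a probabilistic MCFG of fan-out at most $f$ with $O(S+N)$ nonterminals. If the width is at most 1, it is the distribution of an HMM with that many nonterminals.*

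*Conversely, for fixed $f$, the restriction to $\Sigma^n$ of such an MCFG or HMM has a graph of size polynomial in $n$ and the grammar size, of width at most $2f$ or 1, respectively.*

(Proof) For every node $\tau$ whose scope contains position 1, introduce its outside function $o_\tau$ on $[n]\setminus I(\tau)$. It equals 1 at the top atom. Elsewhere it is the sum of $a\,o_{\rho}\,\beta_{\tau'}$ over all terms $a\beta_\tau\beta_{\tau'}$ in the equations of atoms $\rho$. We have
$$F=\sum_\sigma\beta_{e_{1,\sigma}}\,o_{e_{1,\sigma}}.$$
This gives a graph of no greater width in which no table atom but the top contains position 1.

A set that omits position 1 and has at most $2f$ boundaries consists of at most $f$ intervals. Read each node as a nonterminal with one component per interval. With one boundary, all table scopes are suffixes and the grammar is right-linear.

Discard nodes of total weight zero. Give the term $a\beta_{\tau'}\beta_{\tau''}$ of $\tau$ probability $aZ_{\tau'}Z_{\tau''}/Z_\tau$, where $Z_\tau$ is the sum of the values of $\beta_\tau$. These factors telescope along a proof tree.

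For the converse, annotate each nonterminal with the positions of its components. Q.E.D.

## 3. Random Constraints

In this section $\mu$ is an arbitrary probability distribution on $\Sigma^n$. For a string $u$, we write $\mu(u)$ for the probability of agreeing with $u$. A *fraction* of a set of words is always measured by $\mu$.

Fix a real $c\ge1$ and put
$$k=\lfloor c\rfloor,\qquad \gamma=\frac{k+1-c}{4},\qquad C=k+2-\gamma,\qquad R=2k+10,\qquad \kappa=2k+6 .$$
Let $g$ be the least integer with $g\ge2(n+R)$ for which $j=g\kappa$ satisfies $j>2^{k+2}$ and $\gamma j>k+2$. Thus $n\le j=O_c(n)$.

Throughout, $m\ge N^{K_0}$ for a sufficiently large constant $K_0(c)$. We use this only to make finitely many fixed polynomials in $N$ smaller than fixed positive powers of $m$. A set of words is *large* if its measure is at least $m^{-(C-\gamma)}$.

### 3.1 Merges

A *layered automaton* has layers $0,\dots,n$ of $m$ states each, and a start state in layer 0. Reading position $i$ leads from layer $i-1$ to layer $i$.

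Run a set of strings on a common interval from a state $z$. The union of the runs is a directed graph whose edges are state–letter pairs. Its number of *merges* is
$$\sum_{v\ne z}(\operatorname{indeg}v-1).$$
This number cannot decrease when strings are added. A *skeleton* selects one incoming edge at every vertex other than $z$. It is a tree, and the number of omitted edges equals the number of merges.

Counting edges gives two facts.

- **(M1)** If the runs occupy $r$ states in one layer and a single state in a later layer, there are at least $r-1$ merges between these layers.
- **(M2)** If all runs end in one state, the number of merges equals the sum of $\operatorname{outdeg}v-1$ over the other vertices.

Now choose all transitions independently and uniformly. For $r$ fixed strings, expose the at most $nr$ edges layer by layer. Each hits an already reached vertex with conditional probability at most $r/m$. Hence, when $nr^2\le m$,
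$$\Pr(\text{more than }t\text{ merges})\le (nr^2/m)^t. \tag{3}$$

### 3.2 Choosing the Automaton

Call a $j$-tuple of words *sparse* if, for every $I$, its $I$-crossings have at most $Cj$ merges.

**Lemma 3.1** *There is a layered automaton with the following properties.*

**(A)** *If $W_1,\dots,W_j$ are large and the words $w^r$ are drawn independently from $\mu(\cdot\mid W_r)$, then $(w^1,\dots,w^j)$ is sparse with probability greater than $1/2$.*

**(B)** *Let $u$ be a possibly empty string on $(x,x']$ with $\mu(u)\ge m^{-C}$. Let $y>x'$, and let $z$ be a state in layer $x'$. Put*
$$\Lambda=\{v\text{ on }(x',y] : \mu(uv)\ge m^{-1/10}\mu(u)\}.$$
*Run from $z$, the strings of $\Lambda$ have at most $R$ merges. For every $I$, their $I$-crossings have at most $n+R$ merges.*

(Proof) By (3) and a union bound over $I$, the expected $\mu^j$-measure of the tuples that are not sparse is at most
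$$2^n(nj^4/m)^{Cj}\le\tfrac18\,m^{-(C-\gamma)j}.$$
Here we used $j\ge n$. With probability at least $3/4$, this measure is below $\frac12m^{-(C-\gamma)j}$. A product of $j$ large sets has measure at least $m^{-(C-\gamma)j}$, so (A) follows.

In (B) there are at most $(n+1)^3m^{C+1}\le m^{k+4}$ choices of $x,x',y,u,z$.Each $\Lambda$ has at most $m^{1/10}$ strings and at most $m^{1/5}$ crossings for a given $I$. In both cases $nr^2/m\le m^{-1/2}$. So (B) fails with probability at most
$$m^{k+4}\left(m^{-R/2}+2^nm^{-(n+R)/2}\right)\le 2/m .$$
Both properties therefore hold for some automaton. Q.E.D.

Fix this automaton and a set $I$. The *inner part* of a string is its restriction to $I$, and the *outer part* is the rest.

A set $W$ of words is *coherent* if all its $I$-crossings end in one state. It is *synchronized at $x$* if, in addition, they all pass through one state in layer $x$. Both properties pass to subsets. Both are unchanged when $I$ is replaced by its complement.

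### 3.3 Advancing by One Window

The next lemma advances from one synchronization point to another. Between them, the words vary on only one side of $I$, and their runs first spread out and then merge again.

For a constant $\xi\in(0,1]$, put
$$d=\lceil4C/\xi\rceil,\qquad \zeta=\frac1{20(d+1)},\qquad \xi'=\zeta/4 .$$
Note that $\zeta\le\xi/4$. We will use finitely many values of $\xi$, all depending only on $c$.

**Lemma 3.2** *Let $W$ be synchronized at $x$, with $m^{-\xi}\mu(W)\ge m^{-(C-\gamma)}$. There is $W'\subseteq W$ with $\mu(W')\ge m^{-\xi}\mu(W)$ for which one of the following holds.*

**(a)** *All words of $W'$ agree on $(x,n]$.*

**(b)** *There are $x<y_1<y\le n$ such that*

- *$W'$ is synchronized at $y$,*
- *on $(x,y]$ its words have a common inner part or a common outer part, and*
- *each state in layer $y_1$ is visited by at most a fraction $m^{-\xi'}$ of $W'$.*

(Proof) Every subset to which we apply (A) has fraction at least $m^{-\xi}$ in $W$, and is therefore large.

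*Step 1: choosing a prefix.* For a string $u$ on $(x,x']$, let $W[u]$ be the set of words of $W$ agreeing with $u$. Choose $x'\ge x$ and $u$ with $\mu(u)>0$ to maximize
$$\mu(W[u])^{d+1}/\mu(u).$$
Compare with the empty string and use $\mu(W[u])\le\mu(u)$. This gives $\mu(W[u])^d\ge\mu(W)^{d+1}$, and hence
$$\mu(W[u])\ge m^{-\xi/4}\mu(W).$$
Let $\nu=\mu(\cdot\mid W[u])$. By maximality, every string $v$ starting just after $x'$ satisfies
$$\nu(v)^{d+1}\le\mu(uv)/\mu(u). \tag{4}$$
All crossings of $W[u]$ pass through one state $z$ in layer $x'$.

*Step 2: finding many continuations.* Put $\delta=m^{-\zeta}$. If some string on $(x',n]$ has $\nu$-probability at least $\delta$, restricting to it gives (a). Suppose that there is none.

Consider the strings $v$ starting just after $x'$ that have $\nu(v)<\delta$ while all their proper prefixes have probability at least $\delta$. They partition the mass of $\nu$, and there are at most $N/\delta$ of them. Those of probability below $\delta/(2N)$ carry at most half the mass. So for some $y_1$ there is a set $U$ of at least $1/(2n\delta)$ strings on $(x',y_1]$ with
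$$\delta^2\le\frac{\delta}{2N}\le\nu(v)<\delta. \tag{5}$$

By (4), we have $U\subseteq\Lambda$ in (B), since $\delta^{2(d+1)}=m^{-1/10}$. Thus the runs of $U$ from $z$ have at most $R$ merges.

Choose a skeleton and classify the strings by the set of omitted edges they use. Some class $U_1$ has at least $2^{-R}|U|$ strings. Its runs have no merges: tracing backward from any common vertex, two runs of the class follow the same edges.

*Step 3: many continuations share one part.* Put $\Delta=\delta^{-1/2}$. We claim that at least $\Delta$ strings of $U_1$ have the same inner part, or at least $\Delta$ have the same outer part.

Suppose not. A greedy selection gives $U_2\subseteq U_1$ with pairwise distinct inner parts, pairwise distinct outer parts, and
$$|U_2|\ge |U_1|/(2\Delta)\ge jN .$$
Call a prefix *crowded* if at least $\kappa$ strings of $U_2$ extend it.

There are at least $g$ maximal crowded prefixes. Otherwise there would be fewer than $gn$ crowded prefixes in all. Grouping the strings by their shortest uncrowded prefix would then give $|U_2|<gn|\Sigma|\kappa=jN$.

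Choose $g$ maximal crowded prefixes. None is a prefix of another. For each, choose a group of $\kappa$ strings extending it. The crossings within a group are $\kappa^2$ distinct strings, all extending the group's prefix.

By (B), the crossings within these groups have at most $n+R\le g/2$ merges altogether. Choose a skeleton containing the runs of the $j$ selected strings. This is possible because those runs have no merges.

If a crossing leaves the skeleton, it first does so after its group's prefix. The skeleton path to that first omitted edge spells the prefix, so the edge identifies the group. At least $g/2$ groups therefore stay entirely in the skeleton. Their crossings reach at least
$$g\kappa^2/2=(k+3)j$$
distinct states in layer $y_1$.

By (5), the sets $W[uv]$ for the $j$ selected strings $v$ are large. By (A), we can pick one word from each to form a sparse tuple. Its crossings reach all the states just counted, and they end in one state. By (M1) they have at least $(k+3)j-1>Cj$ merges. This contradiction proves the claim.

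By symmetry, assume that the shared part is the outer part. Let $V$ consist of the words of $W[u]$ that continue with one of the strings sharing it. By (5), $\nu(V)\ge\delta$. Since $U_1$ has no merges, each state in layer $y_1$ is visited by at most a fraction $2N/\Delta$ of $V$.

The words of $V$ have a common outer part on $(x,y_1]$. So the crossing of $w,w'\in V$ follows the run of $w$ from layer $x$ to layer $y_1$.

*Step 4: following the runs until they merge.* Call a state *busy* if at least a fraction $1/(8n^2j^2)$ of $V$ visits it. No state in layer $y_1$ is busy, but the common final state is.

For each word, take the first layer after $y_1$ in which it visits a busy state. Some value $y$ is taken on a subset $V_1$ of fraction at least $1/n$.

Draw $j$ independent words from $\mu(\cdot\mid V_1)$. Each state in layers $y_1,\dots,y-1$ is visited by at most a fraction $1/(8nj^2)$ of $V_1$. The probability that two of the runs meet in these layers is therefore at most $1/16$.

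We claim that some outer part on $(y_1,y]$ has fraction greater than $1/(4j^2)$ in $V_1$. If not, the $j$ outer parts are distinct except with probability at most $1/8$. By (A), there is then a sparse tuple $w^1,\dots,w^j$ with distinct outer parts on $(y_1,y]$ and disjoint runs in layers $y_1,\dots,y-1$.

Form the prefix tree of these outer parts. Let $s_r$ be the sum of $b-1$ over the internal vertices on the path of $w^r$, where $b$ is the number of children of the vertex. A uniformly branching walk reaches this leaf with probability at least $2^{-s_r}$, because $b\le2^{b-1}$. Hence $\sum_r2^{-s_r}\le1$, and convexity gives
$$\sum_rs_r\ge j\log_2j>Cj .$$

The crossing of $w^r$ and $w^l$ follows the run of $w^r$ from layer $y_1$ until their outer parts first differ. So each tree vertex with $b$ children on the path of $w^r$ gives a state on that run with out-degree at least $b$. These states lie in layers $y_1,\dots,y-1$ and are all distinct. By (M2), the crossings have at least $\sum_rs_r>Cj$ merges. This contradicts sparseness and proves the claim.

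Restrict $V_1$ to this common outer part. Then restrict to the most frequent state in layer $y$, where there are at most $8n^2j^2$ busy states. The resulting set $W'$ has fraction at least $1/(32n^3j^4)$ in $V$. Therefore
$$\mu(W')\ge \frac{m^{-\xi/4}\delta}{32n^3j^4}\,\mu(W)\ge m^{-\xi}\mu(W).$$
Its outer part is constant on $(x,y]$, so it is synchronized at $y$. Each state in layer $y_1$ is visited by a fraction at most $64Nn^3j^4/\Delta\le m^{-\zeta/4}$ of $W'$. This is (b). Q.E.D.

### 3.4 The Structure of Coherent Sets

**Proposition 3.3** *For the automaton of Lemma 3.1, the following holds for every $I$ and every coherent set $W$ with $\mu(W)\ge m^{-(C-2\gamma)}$. There are a large set $W^*\subseteq W$ and a set $Z\subseteq[n]$ with at most $k$ boundaries such that all words of $W^*$ agree on $Z\triangle I$.*

(Proof) The set $W$ is synchronized at 0. Apply Lemma 3.2 repeatedly, at most $k+2$ times, with $\xi_1=\gamma/2$ and $\xi_{t+1}=\xi_t'/4$. After outcome (b), continue from its endpoint $y$. We have
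$$\sum_t\xi_t\le\gamma,\qquad \sum_{l>t}\xi_l\le\xi'_t/2 .$$
In particular, all sets obtained are large.

Suppose that (b) occurs $k+2$ times. In the final set, each state in the layer $y_1$ of step $t$ is visited by a fraction at most $m^{-\xi'_t/2}$. With probability greater than $1/2$, a sample of $j$ words occupies $j$ distinct states in each of these layers. By (A), some such sample is sparse.

Its runs reunite at the end of every window. By (M1) it has at least $(k+2)(j-1)$ merges. This exceeds $Cj$ because $\gamma j>k+2$, a contradiction.

Thus (a) occurs after at most $k+1$ windows. Let $W^*$ be the set it gives. If there are no windows, take $Z=\emptyset$. Otherwise extend the last window to $n$, and let $Z$ be the union of the windows on which the outer part is constant. On every other window the inner part is constant. So the words agree on $Z\triangle I$, and $Z$ has at most $k$ boundaries. Q.E.D.

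## 4. Rebuilding the Support Graph

### 4.1 Patterns

Suppose that every word of a distribution has the letter 0 at all even positions. A graph may scatter these positions among its atoms and have very large width. This is harmless, because known letters can be emitted elsewhere. Proposition 3.3 suggests a similar repair in general.

A *pattern* for a graph is a triple $(\tau,Z,v)$, where $\tau$ is a node, $Z$ has at most $k$ boundaries, and $v$ is a string on $Z\triangle I(\tau)$. We call $Z\triangle I(\tau)$ the *domain* of the pattern. A word *fits* the pattern if it agrees with $v$.

Given a set $P$ of patterns, a word is *served* if it fits a pattern of $\tau$ in $P$ for every node $\tau$ in each of its proof trees.

We would like to replace $I(\tau)$ by $Z$ and store $v$ in the name of the atom. However, the sets $Z$ of two siblings need not be disjoint or lie inside that of their parent. Different choices of patterns could also count one proof tree many times. The next construction resolves both problems.

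### 4.2 Reducing the Width

**Lemma 4.1** *Let a graph compute $F$, let $k\ge1$, and let $P$ be a nonempty set of patterns for it. There is a graph of width at most $k$ and table size $(N|P|)^{O(k)}$ that computes a function $F'\le F$ with $F'(w)=F(w)$ for every served word $w$.*

(Proof) We cut each word into blocks from a small dictionary and emit each block at one canonical node of the proof tree.

*Blocks.* A pattern *matches* a string on an interval $B$ if the two agree wherever both are defined. The string is *easy* if the domains of two matching patterns, possibly equal, cover $B$. The empty string is easy, and substrings of easy strings are easy. There are at most $1+n^2|P|^2$ easy strings.

A string is *minimal* if it is not easy but all its proper prefixes are. A *block* is one of the following:

1. a minimal string ending before position $n$;
2. a minimal string followed by a possibly empty easy string, ending at $n$;
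3. an easy string on all of $[n]$.

The number $D$ of blocks is $(N|P|)^{O(1)}$.

Every word factors into blocks. Cut off minimal strings from the left, and attach the easy remainder to the last of them. If there is no minimal string, use the third type. No minimal string is a proper prefix of another, and none is a prefix of an easy string. Hence every string on an interval has at most one factorization into blocks.

*Homes.* Take a block of the first or second type on positions $B$. Consider the sets $A\subseteq B$ for which $B\setminus A$ lies in the domain of a single matching pattern. Any two of them, equal or not, intersect, since otherwise the block would be easy.

Extend these sets to a maximal intersecting family $\mathcal F$ of nonempty subsets of $B$. For a block of the third type, take any maximal intersecting family. Such a family is closed upward and contains exactly one of $A$ and $B\setminus A$. Fix one family for each block.

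A node $\tau$ *owns* the block if $I(\tau)\cap B\in\mathcal F$. In a proof tree, the root owns every block, the parent of an owner is an owner, and two siblings cannot both be owners. The owners therefore form a path from the root. Its lowest node is the *home* of the block.

*Labels.* The *label* of $\tau$ for a word $w$ is $(\tau,Z^*,v^*)$. Here $Z^*$ is the union of the blocks of $w$ owned by $\tau$, and $v^*$ is the restriction of $w$ to $Z^*\triangle I(\tau)$. A label is *admissible* if it arises from a word fitting some pattern of $\tau$ in $P$.

Suppose that $w$ fits $(\tau,Z,v)$ and is not easy. Consider one of its blocks, on positions $B$.

- If $B\subseteq Z$, then $B\setminus I(\tau)$ lies in the pattern's domain, so $\tau$ owns the block.
- If $B\cap Z=\emptyset$, then $B\cap I(\tau)$ lies in the domain, so $\tau$ does not own it.
- At most $k$ blocks meet both $Z$ and its complement.

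Every block thus contains a position at which membership in $Z$ and in $Z^*$ coincide. Since $Z^*$ is a union of blocks, it has at most $k$ boundaries. Moreover, the label is determined by the pattern and the at most $k$ exceptional blocks.

If $w$ is easy, then $Z^*$ is $\emptyset$ or $[n]$, and the single block determines the label of $\tau$. In all, there are at most $|P|(D+1)^k$ admissible labels.

*The new equations.* Make each admissible label a table atom of scope $Z^*$. Consider an old term $a\beta_{\tau_1}\beta_{\tau_2}$ of $\tau$, and admissible labels
$$(\tau,Z_0,v_0),\qquad(\tau_1,Z_1,v_1),\qquad(\tau_2,Z_2,v_2).$$
Put $E=Z_0\setminus(Z_1\cup Z_2)$. We require the following.

1. The sets $Z_1,Z_2$ are disjoint subsets of $Z_0$.
2. The strings $v_0,v_1,v_2$ agree wherever they overlap.
3. On each maximal interval of $E$, the letters they specify factor into blocks owned by $\tau$ and by neither child.

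Every position of $E$ is specified: by $v_1$ if it is in $I(\tau_1)$, by $v_2$ if it is in $I(\tau_2)$, and by $v_0$ otherwise. When the requirements hold, add to the equation of $(\tau,Z_0,v_0)$ the product of $a$, the two child labels and the letter atoms on $E$.

For a label $(e_{i,\sigma},Z_0,v_0)$ of an old letter atom, take $E=Z_0$. Require $v_0$ to be consistent with the letter $\sigma$ at $i$, and require the letters on $E$ to factor into blocks owned by $e_{i,\sigma}$. The only term is then the product of these letters.

The new top atom is the label of the old top with scope $[n]$. If that label is not admissible, take $F'=0$.

*Correctness.* A new derivation projects to an old proof tree of the same weight. Its sets $E$ partition $[n]$.

Identify each nonroot node of the tree with the edge to its parent. A position $i$ belongs to $Z^*\triangle I(\tau)$ exactly on the edges between its old leaf and the node that now emits it. Requirement 2 carries its letter along this path. So the emitted word is the word $w$ of the old tree.

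By requirement 3 and uniqueness, the emitted blocks are the factorization of $w$, and each is emitted at its home. All labels in the derivation are therefore the labels for $w$. Conversely, these labels satisfy the requirements.

The new derivations thus correspond bijectively to the old proof trees whose labels are all admissible. This proves $F'\le F$, with equality on served words.

*Binary bodies.* For a new term, consider the sets $Z_1$, $Z_2$ and $[n]\setminus Z_0$, where absent children have empty scope. If all three are empty, emit the word from left to right, which needs width 1.

Otherwise, repeatedly move a position of $E$ into one of the three sets that contains a neighbor of it. Adding such a position never increases the number of boundaries of a set. Eventually the three sets partition $[n]$.

Now extend the two children one letter at a time and multiply them. Then add, in reverse order, the letters that were moved into the third set. Every intermediate scope has at most $k$ boundaries.

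This adds $O(n)$ atoms per term. After equal terms are collected, their number is at most cubic in the number of labels, up to a constant factor. Q.E.D.

### 4.3 The Inverse Theorem

**Theorem 4.2** *For every real $c\ge1$ there is a constant $K$ with the following property. Let $p:\Sigma^n\to[0,\infty)$, $\alpha\in[0,1]$, $s\ge1$ and $0<\varepsilon<1$. Suppose that for every $m$ and every $m$-state constraint $M$, the function $p1_M$ is $\alpha$-represented by a support graph of table size at most $sm^c$.*

*Then $p$ is $(1-\varepsilon)\alpha$-represented by a support graph of width at most $\lfloor c\rfloor$ and table size at most $(sn|\Sigma|/\varepsilon)^K$.*

(Proof) We may assume $p\ne0$. Use the constants of Section 3, and note that $C-2\gamma=c+1+\gamma$. Choose $m=(sN/\varepsilon)^{O_c(1)}$ with
$$m\ge N^{K_0},\qquad m^\gamma\ge 6\bigl(s(n+1)^c+N\bigr)/\varepsilon .$$

First fix a distribution $\mu$ on the support of $p$, and take the automaton of Lemma 3.1. For each state $q$ in its last layer, let $M_q$ be the constraint accepting at $q$. It has $(n+1)m$ states.

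Let $H_q$ be a graph supplied by the hypothesis for $M_q$. Counting their letter atoms separately, these $m$ graphs have at most
$$m^{c+1}\bigl(s(n+1)^c+N\bigr) \tag{6}$$
nodes in total.

For $H_q$, take all patterns $(\tau,Z,v)$ with $\mu(v)\ge m^{-C}$. This set includes the pattern of the top atom with $Z=[n]$. Each node has at most $2n^km^C$ patterns.

For a node $\tau$, let $W$ be the set of words in $W_\tau$ that fit none of its patterns. By (2), every $I(\tau)$-crossing of $W$ is accepted by $M_q$. So $W$ is coherent.

If $\mu(W)\ge m^{-(c+1+\gamma)}$, Proposition 3.3 gives a large subset of $W$ that agrees on some $Z\triangle I(\tau)$. This subset fits one of the chosen patterns, a contradiction. Hence $\mu(W)<m^{-(c+1+\gamma)}$.

By (6), the words that fail to be served in some $H_q$ have total measure at most $\varepsilon/6$. Apply Lemma 4.1 to every $H_q$ and add the resulting functions. The constraints $M_q$ partition $\Sigma^n$. We obtain a graph of width at most $k$ and table size $m^{O_c(1)}$ that computes some $F_\mu\le p$, together with a set $U_\mu$ such that
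$$\mu(U_\mu)\ge1-\varepsilon/6,\qquad F_\mu(w)\ge\alpha p(w)\ \text{ and }\ F_\mu(w)>0\quad(w\in U_\mu).$$

This holds for every $\mu$, and only finitely many distinct sets $U_\mu$ occur. Keep one graph for each. By the minimax theorem for finite games, there is a distribution on these sets under which every word of the support is omitted with probability at most $\varepsilon/6$.

Draw $t=\lceil2N/\varepsilon\rceil$ sets independently. By the Chernoff bound, a given word is omitted at least $\varepsilon t$ times with probability at most $2^{-\varepsilon t}<|\Sigma|^{-n}$. Some outcome therefore omits every word fewer than $\varepsilon t$ times.

The average of the corresponding $t$ functions lies between $(1-\varepsilon)\alpha p$ and $p$, and it has the same support as $p$. It is computed with width at most $k$ and table size $tm^{O_c(1)}$. Q.E.D.

The construction never inspects the values of the coefficients. Suppose that they depend on parameters $\theta$, and that the same graphs are valid, with positive coefficients, for all $\theta$ in some set. Then one resulting graph is valid for all those $\theta$. When $\alpha=1$, it preserves the entire likelihood function of each word within a factor $1-\varepsilon$.

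## 5. Complexity

### 5.1 The Table Exponent

Fix $\Sigma$, and let $p_n$ be distributions on $\Sigma^n$ for infinitely many $n$. The family *admits exponent* $c\ge1$ if, for every $n$, every $\varepsilon\in(0,1)$ and every $m$-state constraint $M$, the function $p_n1_M$ is $(1-\varepsilon)$-represented with table size $\mathrm{poly}(n/\varepsilon)\,m^c$.

**Corollary 5.1** *For an integer $k\ge1$, the following are equivalent.*

1. *The family admits some exponent $c<k+1$.*
2. *It admits exponent $k$.*
3. *For all $n$ and $\varepsilon$, the distribution $p_n$ is $(1-\varepsilon)$-represented with width at most $k$ and table size $\mathrm{poly}(n/\varepsilon)$.*

*For $k=1$, $k=2$ and $k=2f$, these conditions hold exactly when each $p_n$ is approximated pointwise within a factor $1\pm\varepsilon$ by an HMM, a PCFG or a probabilistic MCFG of fan-out at most $f$, respectively, of size $\mathrm{poly}(n/\varepsilon)$.*

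(Proof) Theorem 4.2, with $\alpha=1-\varepsilon/2$ and error $\varepsilon/2$, shows that 1 implies 3. Proposition 2.1 shows that 3 implies 2, and 2 implies 1 trivially. The last assertion is Proposition 2.2, after rescaling $\varepsilon$. Q.E.D.

Taking $\alpha=0$ and $\varepsilon=1/2$ removes all approximation.

**Corollary 5.2** *For languages $L_n\subseteq\Sigma^n$ and an integer $k\ge1$, the following are equivalent.*

1. *For some $c<k+1$, the intersection of $L_n$ with every $m$-state constraint is the support of a graph of table size $\mathrm{poly}(n)\,m^c$.*
2. *The languages $L_n$ are the supports of polynomial-size graphs of width at most $k$.*

*For $k=1$, $k=2$ and $k=2f$, the second condition says that the $L_n$ have polynomial-size nondeterministic automata, context-free grammars, or binary MCFGs of fan-out at most $f$, respectively.*

### 5.2 Every Exponent Occurs

The theorem converts lower bounds for narrow graphs into lower bounds for all support graphs under constraints.

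**Proposition 5.3** *The following hold both for the distributions and for their supports.*

1. *Let $u$ be a uniformly random binary string, and let $\bar u$ be its reversal. The word $u\bar u u\bar u\cdots$ with $k$ copies has least exponent exactly $k$.*
2. *Write a uniformly random square binary matrix first by rows and then by columns. This distribution has linear table size without constraints, but admits no finite exponent.*

(Proof) For the first family, let $|u|=\ell\ge6$. Emit the $k$ copies of $u_1$, then those of $u_2$, and so on. This uses $O(k\ell)$ table atoms. Each copy accounts for at most one boundary, because adjacent copies meet at equal indices. The width is therefore at most $k$.

Suppose that $k\ge2$ and that a graph of width at most $k-1$ has the same support. Every proof tree contains a table atom $\tau$ covering between one third and two thirds of the first copy. To find it, descend toward the child covering more of that copy.

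Some other copy has no boundary in its interior, so it lies entirely inside or entirely outside $I(\tau)$. Thus at least $\ell/3$ bits of $u$ occur on both sides of $I(\tau)$. By (2), each of these bits is constant on $W_\tau$. Covering all words needs at least $2^{\ell/3}$ atoms. The corollaries now exclude every exponent below $k$.

For an $r\times r$ matrix, emitting the two occurrences of each entry together gives linear table size. Fix any width $k$. As before, every proof tree has an atom covering between one third and two thirds of the first half of the word.

In that half, at least $r/3-k$ rows lie entirely inside its scope, and at least $r/3-k$ lie entirely outside. In the second half, at least $r-k$ columns lie entirely on one side. Hence at least $(r-k)(r/3-k)$ entries are constant on $W_\tau$. The table size is $2^{\Omega(r^2)}$ for every fixed $k$, which excludes every finite exponent. Q.E.D.

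Table 1 collects the results.

| Exponent admitted | Equivalent polynomial-size model | Example needing this exponent |
|---|---|---|
| 1 | HMM | $u$ |
| 2 | PCFG | $u\bar u$ |
| 3 | graph of width 3 | $u\bar u u$ |
| $2f$ | probabilistic MCFG of fan-out $f$ | $2f$ alternating copies |
| none | no model of bounded fan-out | a matrix and its transpose |

Table 1: Table size under regular constraints. Models may depend on $n$, and probabilities are preserved within $1\pm\varepsilon$.

## 6. Related Work and Discussion

### 6.1 Related Work

The passage from grammars to small constrained tables is due to Bar-Hillel et al. (1961) and Seki et al. (1991). Nederhof and Satta (2003) treat probabilistic intersection. We know of no earlier converse for graphs that may be chosen separately for each constraint.

Joshi (1985) proposed efficient parsing as one requirement for mild context-sensitivity. Several formalisms were later shown to define exactly the MCFG languages, including string-generating hyperedge replacement grammars and deterministic tree-walking transducers (Engelfriet & Heyker, 1991; Weir, 1992). These equivalences translate one finite formalism into another. Theorem 4.2 starts from a bound on table size alone, and its conclusion is correspondingly nonuniform.

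Our graphs are smooth decomposable probabilistic circuits. Their Boolean form is decomposable negation normal form (Darwiche, 2001). Vergari, Choi, Liu, Teso and Van den Broeck (2021) and Zhang, Wang, Arenas and Van den Broeck (2025) give structural conditions under which circuits can be multiplied efficiently. Products of HMMs with automata are used in constrained text generation (Dang et al., 2026). Our result supplies a necessary and sufficient condition on the distribution for products with all deterministic automata.

The exchange property (2) underlies many lower bounds (Jerrum & Snir, 1982; Filmus, 2011; Bova, Capelli, Mengel, & Slivovsky, 2016). The counting in Proposition 5.3 is of this familiar kind. Komarath, Pandey and Rahul (2022) determine exact monotone exponents for homomorphism polynomials, where the intermediate states appear in the variables. Gowers and Viola (2015) study interleaved group products for dense sets and a fixed partition. Section 3 has to handle an arbitrary measure and all partitions at once.

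Several tools are adapted from elsewhere. Counting merges resembles the collision analysis of iterated ciphers (Bellare, Pietrzak, & Rogaway, 2005). Step 1 of Lemma 3.2 is a density-increment choice of the kind used for sunflowers (Alweiss, Lovett, Wu, & Zhang, 2021). Orienting a tree by an intersecting family follows the idea of tangles (Robertson & Seymour, 1991). The final sampling step is the sparse minimax argument of Lipton and Young (1994).

### 6.2 Limitations

The grammar obtained depends on $n$. This is unavoidable: point masses on an uncomputable sequence of words have linear table size under every constraint.

The result concerns acyclic, subtraction-free graphs in which letters are atoms. It gives no lower bound for algorithms that use cancellation. Nor does it apply to a graph compiled for one fully observed sentence, where the constraint can be checked beforehand.

The exponent of $m$ is preserved exactly, but the constant $K$ is large. The proof establishes that the narrow graph exists and does not give an efficient procedure for finding it.

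### 6.3 Future Directions

We do not know whether the loss $\varepsilon$ can be removed for probabilities when all the given graphs are exact. It would also be useful to replace word automata by tree automata, and to determine which parts of the theorem survive in cyclic support graphs.

## 7. Conclusion

Programs can describe many distributions with small support graphs that no small grammar of bounded fan-out describes. We have shown that, for the graphs studied here, this advantage disappears once table size must remain polynomial under every regular constraint. The exponent of the number of automaton states then equals the least width of a polynomial-size representation. Exponents 1, 2 and $2f$ correspond to length-dependent HMMs, PCFGs and MCFGs of fan-out $f$, exactly for languages and within any prescribed relative error for probabilities.
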